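\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\Ih}{\widehat{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\SC}{\textbf{(SC)}}
\newcommand{\IID}{\textbf{(IID)}}
\newcommand{\DS}{\textbf{(DS)}}
\newcommand{\IDN}{\textbf{(IDN)}}
\newcommand{\ORD}{\textbf{(ORD)}}

\title{Peer Prediction without Consistent Strategies:\\ Exact Guarantees from $2C$ Dependent Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task peer prediction is a framework for collecting labels that cannot be verified, in which annotators label the same tasks and are paid by comparing their reports. Guarantees that honesty is the best-paid behavior usually assume that tasks are iid and that annotators treat each task separately. It has been open whether a prior-free mechanism with a fixed number of tasks can give such a guarantee exactly when every report may depend on the whole batch. We show that it can. With $C$ labels and any $T\ge 2C$ shuffled tasks, determinant-based payments are maximized by honest reporting over all strategy profiles, and misreporting costs an amount linear in its error rate up to relabeling. The number $2C$ is optimal. In standard annotation models the result holds even when the ground truth is dependent or adversarial. For singular priors, which no exact mechanism can reward, we show that the optimal approximation error is of order $1/T$.
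\end{abstract}

\section{Introduction}

Peer prediction is the problem of paying for information that cannot be checked \cite{miller05}. In the multi-task version, two agents each observe one of $C$ labels on each of $T$ tasks, and are paid as a function of their two vectors of reports. Payments have been built from agreement rates \cite{dasgupta13,shnayder16}, mutual information \cite{kong19,schoenebeck21}, noise-corrected scores \cite{liu20ssr}, and determinants \cite{kong20,kong24}. The same quantities serve as objectives for co-training \cite{kong18} and for learning with noisy labels \cite{xu19,liu20peer}. A central goal is to make honest reporting the best-paid strategy profile, strictly better than ignoring the data, with no knowledge of the distribution of the signals.

Most of this theory assumes \emph{consistent} strategies, meaning that an agent passes each signal independently through one fixed channel. The customary justification is that the tasks can be shown to each agent in a random order \cite{kong20,zheng21}. However, an agent who sees a shuffled batch can still grade on a curve, enforce a quota, or suppress a rare label. Once both agents may act in this way, no prior-free mechanism with a fixed number of tasks was known to make honesty exactly the best-paid profile.

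We show that a family of payments containing Kong's determinant mutual information (DMI) has this property for every $T\ge 2C$. The reason is that, given an agent's label counts, any strategy merely rescales a certain feature vector by a number in $[-1,1]$. The argument does not need iid tasks. It covers the Dawid--Skene model, instance-dependent noise, and ordinal grading, in each case with an arbitrary sequence of ground truths. We then study priors that no exact mechanism can reward, and determine the best possible approximation rate in $T$.

{\bf Related Work.}
\citet{kong20} introduced the DMI mechanism, and proved that with $T\ge2C$ iid tasks and consistent strategies, honesty is both dominant and best paid. The number $2C$ cannot be lowered; see \citet{aznag26} for binary signals and \citet{kong26} for larger alphabets. \citet{mandal16} allow independent tasks with different distributions, but keep the consistency assumption and use information about the correlation structure.

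\citet{zhang23} initiated the study of strategies that depend on the whole batch. They call a mechanism \emph{omni-truthful} if honesty is an equilibrium against such strategies, and \emph{informed omni-truthful} if it is also best paid. Their matching agreement mechanism attains the stronger property using knowledge of the prior, while its prior-free version attains it approximately. \citet{frongillo26} shows that honesty remains a best response under DMI among all batch strategies, provided the peer is consistent, and that the stronger guarantees fail for unrestricted peers. Strategies in that work may refer to a common ordering of the tasks. Our main theorem shows that shuffling alone restores the best-paid guarantee, with no approximation error and no additional tasks.

Several of our tools have precedents. Conditioning on label proportions, so that an unbiasedness identity survives arbitrary dependence, is used by \citet{scott20} for learning from label proportions. Proposition \ref{prop:size} adapts the tensorization argument of \citet{witsenhausen75}, and Theorem \ref{thm:upper} uses the chi-squared bound on the bias of plug-in entropy estimates found in \citet{paninski03}.

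{\bf Notation.} Let $[n]:=\{1,\dots,n\}$ and $(T)_m:=T(T-1)\cdots(T-m+1)$. Fix $C\ge2$, and let $\be_1,\dots,\be_C$ be the standard basis of $\R^C$. The two agents, Alice and Bob, have signals $x,y\in[C]^T$ and submit reports $\xh,\yh\in[C]^T$. The \emph{count vector} $a(x)$ has entries $a_i(x):=|\{t:x_t=i\}|$. We set
\[
n(a):=\prod_{i=1}^C a_i(a_i-1),\qquad n(x):=n(a(x)),
\]
and call $a$ or $x$ \emph{complete} if $n>0$, that is, if every label occurs at least twice. For a permutation $\sigma$ of $[T]$, let $(x\circ\sigma)_t:=x_{\sigma(t)}$.

A \emph{prior} is a $C\times C$ joint probability matrix $U$, with rows indexed by Alice's signal. Its marginals are $p$ and $q$, and its Shannon mutual information is $I(U)$. Logarithms are natural.

\section{Batch Strategies}
\label{sec:batch}

This section describes what an arbitrary strategy can do to a determinant-based payment. Nothing here depends on how the signals are generated. We use the following protocol throughout.
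\begin{quote}
Each agent is shown her $T$ signals in a uniformly random order, and observes nothing else about the tasks. The two orders are independent of each other and of the signals. She applies any randomized map from $[C]^T$ to $[C]^T$, and the mechanism returns her reports to the original order.
\end{quote}
If Alice uses the kernel $\alpha_0$, then in the original order her reports follow the kernel $\alpha(\xh\mid x)=\frac1{T!}\sum_\tau\alpha_0(\xh\circ\tau\mid x\circ\tau)$. It satisfies
\begin{equation}
\label{eqn:exch}
\alpha(\xh\circ\sigma\mid x\circ\sigma)=\alpha(\xh\mid x)\qquad\text{for all }\sigma .
\end{equation}
We therefore define a \emph{strategy} to be any kernel satisfying \eqref{eqn:exch}, and write $\beta$ for Bob's strategy. A strategy is \emph{consistent} if $\alpha(\xh\mid x)=\prod_t A_{\xh_tx_t}$ for a column-stochastic matrix $A$. It is \emph{uninformative} if $\alpha(\cdot\mid x)$ depends on $x$ at most through $a(x)$.

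The agents randomize independently. They may also share randomness that is independent of the signals and the orders, since our upper bounds on payments can be applied conditionally on it.

\subsection{Determinant Features}

Let $T\ge2C$, and let $\sK$ be the set of tuples $k=(k_1,\dots,k_{2C})$ of distinct tasks. Define $v(x)\in\{-1,0,1\}^{\sK}$ by
\[
v_k(x):=\det\big(\be_{x_{k_1}},\dots,\be_{x_{k_C}}\big)\,\det\big(\be_{x_{k_{C+1}}},\dots,\be_{x_{k_{2C}}}\big).
\]
Thus $v_k(x)\neq0$ exactly when each half of $k$ contains every label once. Equip $\R^{\sK}$ with the inner product $\langle v,v'\rangle:=(C!)^{-2}\sum_k v_kv'_k$. Counting the nonzero entries gives $\|v(x)\|^2=n(x)$. For a parameter $\gamma\in[0,\frac12]$, let
\[
u(x):=n(x)^{-\gamma}\,v(x),
\]
with $u(x):=0$ if $x$ is not complete. On average, no strategy can change the direction of this vector.

\begin{prop}
\label{prop:rigid}
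For every strategy $\alpha$ there is a real function $c_\alpha$ on count vectors, equal to zero on incomplete ones, such that
\[
\E[u(\xh)\mid x]=c_\alpha(a(x))\,u(x)\qquad\text{for all }x\in[C]^T.
\]
If $\alpha$ is uninformative, then $c_\alpha=0$.
\end{prop}

For a consistent strategy and $\gamma=0$, the multiplier is $(\det A)^2$, which is the identity behind the analysis of \citet{kong20}. In general it varies with the counts. We control it by the following measure of dishonesty, which disregards the names of the labels.

\begin{defn}
For complete $x$, let
\[
\err(x,\xh):=\min_{\pi}\ \max_{i\in[C]}\ \frac{|\{t:x_t=i,\ \xh_t\ne\pi(i)\}|}{a_i(x)},
\]
where $\pi$ ranges over permutations of $[C]$. For complete $a$, let $\err_\alpha(a):=\E[\err(x,\xh)\mid x]$, where $x$ is any vector with $a(x)=a$. By \eqref{eqn:exch}, the choice of $x$ does not matter.
\end{defn}

\begin{prop}
\label{prop:contract}
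For every strategy $\alpha$ and complete $a$,
\[
|c_\alpha(a)|\le1-\tfrac14\err_\alpha(a).
\]
If $\err_\alpha(a)=0$, then $c_\alpha(a)=1$.
\end{prop}

\subsection{Payments}

We pay each agent
\begin{equation}
\label{eqn:pay}
S_\gamma(\xh,\yh):=\langle u(\xh),u(\yh)\rangle .
\end{equation}
The choice $\gamma=0$ is the DMI payment averaged over orderings of the tasks, up to a constant factor. The choice $\gamma=\frac12$ is a cosine similarity. It lies in $[-1,1]$, and equals $1$ for identical complete reports however imbalanced the labels are.

It is not necessary to sum over $\sK$. For a set $I$ of $C$ tasks, let $d_I(x):=\det(\be_{x_t})_{t\in I}$, with the tasks in increasing order. Then
\begin{equation}
\label{eqn:sets}
\langle v(x),v(y)\rangle=\sum_{I,J}d_I(x)d_I(y)\,d_J(x)d_J(y),
\end{equation}
where the sum is over ordered pairs of disjoint $C$-sets. Split the tasks into two groups by fair coin flips, and let $N_1,N_2$ be the $C\times C$ contingency tables of the reports in the two groups. By the Cauchy--Binet formula, $\det N_1$ is the sum of $d_I(\xh)d_I(\yh)$ over the sets $I$ in the first group, and likewise for $N_2$. Hence, for complete reports,
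\[
4^C\,\frac{\det N_1\,\det N_2}{(n(\xh)\,n(\yh))^{\gamma}}
\]
has mean $S_\gamma(\xh,\yh)$. It takes $O(T+C^3)$ arithmetic operations.

Now let $(x,y)$ have any joint distribution. Write $\Pi(\alpha,\beta)$ for the expected payment, and $\Pi^*$ for its value under honest reporting. Define
\[
w(a,b):=\E\big[S_\gamma(x,y)\,\ind{a(x)=a,\ a(y)=b}\big],
\]
which vanishes unless $a$ and $b$ are complete. The reports are independent given the signals, so Proposition \ref{prop:rigid} gives
\begin{equation}
\label{eqn:decomp}
\Pi(\alpha,\beta)=\sum_{a,b}w(a,b)\,c_\alpha(a)\,c_\beta(b),\qquad \Pi^*=\sum_{a,b}w(a,b).
\end{equation}
Here and below, such sums range over complete count vectors. The strategic question has now become a question about the sign of $w$.

\section{Peer Prediction with Batch Strategies}

We model the signals as follows. There is a latent variable $\theta$ with an arbitrary distribution, possibly a point mass. Given $\theta$, the pairs $(x_t,y_t)$ are independent, but need not be identically distributed. For a set $I$ of $C$ tasks, let $m_I:=\E[d_I(x)d_I(y)\mid\theta]$. Our exact result requires one condition, which we call \emph{sign consistency}.
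\begin{description}
\item[(SC)] Almost surely, $m_Im_J\ge0$ for all disjoint $C$-sets $I$ and $J$.
\end{description}
The following four models are examples. In the last three, $\theta=(\theta_1,\dots,\theta_T)$, and given $\theta$ the signals $x_t\sim P(\theta_t)$ and $y_t\sim Q(\theta_t)$ are independent.
\begin{quote}
\begin{description}
\item[(IID)] In the \emph{iid model}, the pairs $(x_t,y_t)$ are drawn independently from an arbitrary prior $U$.
\item[(DS)] In the \emph{Dawid--Skene model} \cite{dawid79}, $\theta_t\in[C]$ is a true label, and $P,Q$ are arbitrary confusion matrices.
\item[(IDN)] In the \emph{instance-dependent noise model}, $\theta_t$ lies in any space and $P$ is arbitrary. Bob's distribution is $Q(\theta_t)=MP(\theta_t)$ for a fixed matrix $M$. Taking $M$ to be the identity gives two annotators from the same population.
\item[(ORD)] In the \emph{ordinal model}, $\theta_t\in\R$ is a quality. Each agent adds Gaussian noise to it and records which of $C$ consecutive intervals contains the result. The noise variance and the intervals may differ between the agents.
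\end{description}
\end{quote}
No restriction is placed on $\theta_1,\dots,\theta_T$. They may be dependent, may drift, or may be chosen by an adversary.

\begin{prop}
\label{prop:models}
Each of \IID, \DS, \IDN{} and \ORD{} implies \SC.
\end{prop}

\subsection{Exact Guarantees}

Our main result is the following.

\begin{thm}
\label{thm:main}
Let $T\ge2C$ and $\gamma\in[0,\frac12]$, and assume \SC. Then $w\ge0$, and for all strategies $\alpha,\beta$,
\begin{equation}
\label{eqn:main}
\Pi(\alpha,\beta)\ \le\ \Pi^*-\frac14\sum_{a,b}w(a,b)\max\{\err_\alpha(a),\err_\beta(b)\}\ \le\ \Pi^*.
\end{equation}
If either strategy is uninformative, then $\Pi(\alpha,\beta)=0$. Moreover, $\Pi^*>0$ whenever $\bbP(m_Im_J>0)>0$ for some disjoint $I,J$.

Under \IID{} with $\det U\ne0$, we have $\Pi^*>0$, and $\Pi(\alpha,\beta)=\Pi^*$ if and only if each agent almost surely reports a relabeling of her signal vector whenever that vector is complete.
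\end{thm}

Taking $\beta$ to be honest shows that honesty is an equilibrium. The full statement shows that no coordinated deviation improves on it. Thus \eqref{eqn:pay} is informed omni-truthful, and it uses no information about the signal model. Under \IID, every pair $(I,J)$ in \eqref{eqn:sets} contributes the same expectation for any strategies, so the theorem also applies to the original DMI mechanism with a fixed split. With more than two agents, each may be paid the average of \eqref{eqn:pay} over her peers, and the theorem applies term by term.

The weights are explicit. Under \IID{} with $\gamma=0$, the proof gives $\Pi^*=(T)_{2C}(\det U)^2$ and
\[
\Pi(\alpha,\beta)\le\Big(1-\tfrac14\,\E\big[\err_\alpha(a'+\mathbf 2)\big]\Big)\Pi^*,\qquad a'\sim\text{Multinomial}(T-2C,p),
\]
where $\mathbf 2=(2,\dots,2)$. The constant $\frac14$ does not depend on $C$, $T$ or $U$. Under \DS{} with $\gamma=0$ and a fixed sequence $\theta$ of true labels, $\Pi^*=n(\theta)(\det P\det Q)^2$. This is positive as soon as the confusion matrices are invertible and each class occurs twice.

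We do not claim that honesty is dominant. By \eqref{eqn:decomp}, it is a best response to every $\beta$ with $c_\beta\ge0$, but a general strategy need not satisfy this.

Theorem \ref{thm:main} needs $2C$ tasks, and it offers no strict incentive at singular priors or incomplete signal vectors. All three features are unavoidable. For an arbitrary payment rule for Alice, define her \emph{reward} $\rho(U)$ to be her expected payment under \IID{} when both agents are honest, minus her expected payment when she always reports the label $1$. The next result records the known limits of finite-task mechanisms \cite{aznag26,kong26} in the form we need. We include a short proof for completeness.

\begin{prop}
\label{prop:limits}
Suppose that for every prior, no consistent strategy improves on honesty against an honest peer. Then $\rho(U)=0$ for singular $U$, and $\rho=0$ identically if $T<2C$. Conditioned on any incomplete count vector, honesty earns the same as the constant report.
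\end{prop}

We next determine the size of the normalized payment. The upper bound also applies to agents who observe rich features and turn them into labels by running any learning algorithm on the whole batch.

\begin{prop}
\label{prop:size}
Let $\gamma=\frac12$. Let the signals be iid from a distribution $U$ on finite alphabets of any size, with positive marginals $p,q$. Let $1=s_1\ge s_2\ge\cdots$ be the singular values of $(U_{ij}/\sqrt{p_iq_j})$, padded with zeros. For all kernels $\alpha,\beta$ into $[C]^T$ satisfying \eqref{eqn:exch},
\[
|\Pi(\alpha,\beta)|\le(s_1\cdots s_C)^2 .
\]
If both signal alphabets are $[C]$, then $\Pi^*\to(s_1\cdots s_C)^2$ as $T\to\infty$.
\end{prop}

Viewed as a co-training objective, $S_{1/2}$ therefore cannot be pushed above this population quantity in expectation. This holds at every sample size and for learners of any capacity, provided each sees only its own shuffled view.

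\subsection{Optimal Approximate Guarantees}

When $C\ge3$, a singular prior may be highly informative, and by Proposition \ref{prop:limits} it can be rewarded only if we give up exactness. The same is true if we wish to assume nothing about the signals (Appendix \ref{app:fail}). One payment handles both situations. Let $\Ih(x,y)$ be the mutual information of the empirical distribution of the pairs $(x_t,y_t)$.

\begin{thm}
\label{thm:upper}
For all fixed $x,y\in[C]^T$ and all strategies $\alpha,\beta$,
\[
\E\,\Ih(\xh,y)\le\Ih(x,y)+\frac{C^2}{T}\qquad\text{and}\qquad \E\,\Ih(\xh,\yh)\le\Ih(x,y)+\frac{2C^2}{T}.
\]
Under \IID, the payment $\Ih$ has reward $\rho(U)\ge I(U)-2C/T$.
\end{thm}

The first inequality may be applied with Bob's report in place of $y$. Thus honesty is within $C^2/T$ of a best response, whatever the signals are and whatever strategy Bob uses. Although $\Ih$ generally fluctuates on the scale $T^{-1/2}$, the agents cannot exploit these fluctuations. Our last result shows that no payment rule has a better rate.

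\begin{thm}
\label{thm:lower}
Let $C\ge3$ and $T\ge2$. Consider any payment rule such that, for every prior, no strategy gains more than $\epsilon$ over honesty against an honest peer. Let $U$ be a prior whose last row is zero, and suppose that $U_{jl}\ge\kappa\,p_jq_l$ for all $j,l$, where $\kappa\in(0,1]$. Then for every column-stochastic $A$,
\[
\rho(AU)\le\epsilon\big(2+4T\log(1/\kappa)\big).
\]
\end{thm}

For example, take $U$ supported on the block $\frac18\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, so that $\kappa=\frac12$ and $I(U)>0$. Any mechanism with a nonvanishing reward at this prior has $\epsilon=\Omega(1/T)$, even if its payments are unbounded. For fixed $C\ge3$, it follows that $\Theta(1/\epsilon)$ tasks are necessary and sufficient for an $\epsilon$-omni-truthful mechanism whose reward is nonvanishing at every dependent prior.

\section{Conclusion}

Shuffling the tasks suffices to make honesty the best-paid profile under determinant-based payments. The guarantee is exact, holds at the smallest possible number of tasks, and extends to dependent and adversarial ground truth. Rewarding singular priors costs an error of order $1/T$. Theorems \ref{thm:upper} and \ref{thm:lower} match in $T$ but not in $C$, and we leave the optimal dependence on $C$ open.

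\appendix

\section{Failure Cases}
\label{app:fail}

We first show that truthfulness against consistent strategies does not imply truthfulness against batch strategies. The example resembles the six-task construction of \citet{aznag26}. Take $C=2$ and $T=6$. Pay Alice $S_0(\xh,\yh)$, unless her reports are split evenly, in which case pay her $0$. By \eqref{eqn:w} below, her honest payment under \IID{} is
\[
360\,(\det U)^2(p_1^2+p_2^2)=180\,(\det U)^2(1+z^2),\qquad z:=p_1-p_2 .
\]
A consistent strategy with $|\det A|=d$ changes $z$ to some $z'$ with $|z'|\le d|z|+1-d$. By convexity, $z'^2\le dz^2+1-d$, and hence
\[
d^2(1+z'^2)\le d^2(2-d)+d^3z^2\le1+z^2 .
\]
So no consistent strategy helps. Now let Alice flip one uniformly chosen signal whenever her counts are $(3,3)$. A nonzero entry $v_k(x)$ is unchanged if $k$ avoids the flipped task, which has probability $\frac13$, and becomes zero otherwise. She gains $\frac13\sum_bw((3,3),b)$, which is positive for every nonsingular $U$.

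Second, some assumption on the signals is needed for an exact guarantee. Suppose that honesty is a best response under a rule $S$ for every deterministic pair $(x,y)$. Writing $\mathbf 1$ for the constant report, we have $S(x,y)\ge S(\mathbf 1,y)$ for all $x$. An agent whose signal is $\mathbf 1$ may report a uniformly random vector, so the average of $S(x,y)$ over $x$ is at most $S(\mathbf 1,y)$. It follows that $S$ does not depend on her report.

Finally, agents who share an ordering of the tasks can agree in advance on a pair of reports that maximizes a common payment. They then earn at least the honest payment without looking at their signals. The same is possible if they can identify tasks by content, which our protocol excludes.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:rigid}}

Let $g_k(x):=\sum_{\xh}\alpha(\xh\mid x)u_k(\xh)$, and write $\sigma k:=(\sigma(k_1),\dots,\sigma(k_{2C}))$. Since $u_k(\xh\circ\sigma)=u_{\sigma k}(\xh)$, equation \eqref{eqn:exch} gives
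\begin{equation}
\label{eqn:equiv}
g_k(x\circ\sigma)=\sum_{\xh}\alpha(\xh\circ\sigma\mid x\circ\sigma)\,u_k(\xh\circ\sigma)=g_{\sigma k}(x).
\end{equation}
Suppose $a(x)=a(x')$ and $x_{k_s}=x'_{k'_s}$ for all $s\in[2C]$. The labels of $x$ outside $k$ and those of $x'$ outside $k'$ then have the same counts. Hence there is a $\sigma$ with $\sigma k'=k$ and $x'=x\circ\sigma$, and \eqref{eqn:equiv} yields $g_{k'}(x')=g_k(x)$. We may therefore write
\[
g_k(x)=G\big(x_{k_1},\dots,x_{k_{2C}};\,a(x)\big).
\]

Exchanging two entries in the same half of $k$ negates $u_k$, and so negates $g_k$. Thus $G$ is alternating in its first $C$ arguments and in its next $C$ arguments. It vanishes unless both groups are permutations of $[C]$. When they are, it equals the product of their signs times $G(1,\dots,C,1,\dots,C;a)$. This proves that $g(x)=0$ for incomplete $x$, and that $g(x)=c_\alpha(a)u(x)$ for complete $x$ with counts $a$, where
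\[
c_\alpha(a):=n(a)^\gamma\,G(1,\dots,C,1,\dots,C;a).
\]

Suppose $\alpha$ is uninformative, and take $x,k$ with $u_k(x)\ne0$. Exchanging $x_{k_1}$ and $x_{k_2}$ negates $u_k(x)$, but changes neither $a(x)$ nor $g_k(x)$. Hence $c_\alpha(a(x))=0$. \qed

\subsection{Proof of Proposition \ref{prop:contract}}

Fix a complete $x$ with counts $a$, and write $n=n(x)$. Taking the inner product with $u(x)$ in Proposition \ref{prop:rigid} gives
\[
c_\alpha(a)=\E[\chi(\xh)\mid x],\qquad\text{where}\qquad \chi(\xh):=\frac{\langle u(\xh),u(x)\rangle}{\|u(x)\|^2}.
\]
A relabeling multiplies both determinants in $v_k$ by the same sign and preserves $n$. So $\chi(\xh)=1$ when $\err(x,\xh)=0$, which proves the last claim. It remains to show that $|\chi(\xh)|\le1-\frac14\err(x,\xh)$ for each fixed $\xh$.

Let $m$ be the number of $k$ for which $v_k(x)$ and $v_k(\xh)$ are both nonzero, divided by $(C!)^2$. Then $|\langle v(\xh),v(x)\rangle|\le m\le\min\{n,n(\xh)\}$. If $m>0$, then
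\begin{equation}
\label{eqn:chi}
|\chi(\xh)|\le n(\xh)^{-\gamma}\,n^{\gamma-1}\,m\le(m/n)^{1-\gamma}\le\sqrt{m/n}.
\end{equation}
If $m=0$, then $\chi(\xh)=0$, and the final bound still holds.

Draw one task uniformly from each set $\{t:x_t=i\}$, independently. Let $\lambda$ be the probability that these $C$ tasks receive distinct reports under $\xh$. The first half of a uniformly random $k$ in the support of $v(x)$ is such a draw, in random order. Therefore $m/n\le\lambda$. We claim that
\begin{equation}
\label{eqn:rainbow}
\lambda\le1-\tfrac12\err(x,\xh).
\end{equation}
This is immediate if $\lambda\le\frac12$, so assume $\lambda>\frac12$.

Let $R_{ij}$ be the fraction of tasks with signal $i$ that are reported as $j$, and choose $\pi(i)$ to maximize $R_{ij}$ over $j$. Given the other $C-1$ draws, at most one report for draw $i$ makes all the reports distinct. Hence $R_{i\pi(i)}\ge\lambda>\frac12$ for every $i$.

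Suppose $\pi(i)=\pi(i')=j$ with $i\neq i'$. Put $r=R_{ij}$ and $r'=R_{i'j}$, and condition on the other $C-2$ draws. Distinct reports must use $j$ exactly once. If one of the other draws uses $j$, the conditional probability of success is at most $(1-r)(1-r')\le\frac14$. If none does, it is at most $r(1-r')+r'(1-r)\le\frac12$. This contradicts $\lambda>\frac12$. Thus $\pi$ is a permutation and $\err(x,\xh)\le1-\lambda$, which proves \eqref{eqn:rainbow}.

The result follows from \eqref{eqn:chi}, \eqref{eqn:rainbow}, and the inequality $\sqrt{1-z}\le1-z/2$. \qed

\subsection{Proof of Proposition \ref{prop:models}}

Under \IID, summing over pairs of permutations of $[C]$ gives
\[
m_I=\sum_{\pi,\pi'}\mathrm{sgn}(\pi)\,\mathrm{sgn}(\pi')\prod_{s=1}^CU_{\pi(s)\pi'(s)}=C!\,\det U
\]
for every $I$.

In the other three models, multilinearity of the determinant and conditional independence give
\[
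m_I=\det\big(P(\theta_t)\big)_{t\in I}\ \det\big(Q(\theta_t)\big)_{t\in I},
\]
where distributions on $[C]$ are regarded as column vectors. Under \DS{} this equals $d_I(\theta)^2\det P\det Q$. Under \IDN{} it equals $\det M$ times a square. In both cases, all nonzero $m_I$ have the same sign.

Under \ORD, the product does not depend on how $I$ is ordered, so list its qualities as $\theta_{(1)}\le\dots\le\theta_{(C)}$. Let $B_1,\dots,B_C$ be Alice's intervals from left to right, and let $\varphi$ be her noise density. By multilinearity, her determinant equals
\[
\int_{B_1\times\dots\times B_C}\det\big(\varphi(z_i-\theta_{(j)})\big)_{i,j}\,dz .
\]
The Gaussian kernel is totally positive \cite{karlin68}, meaning that the integrand is nonnegative when both sequences are nondecreasing. The same holds for Bob, so $m_I\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix complete $a,b$ and disjoint $C$-sets $I,J$. Let $F_{IJ}(a,b)$ be the event that, on the $T-2C$ tasks outside $I\cup J$, Alice's counts are $a-\mathbf 2$ and Bob's are $b-\mathbf 2$.

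Whenever the term $d_I(x)d_I(y)d_J(x)d_J(y)$ is nonzero, each agent has every label exactly twice on $I\cup J$. When multiplying this term, we may therefore replace the indicator of $\{a(x)=a,\,a(y)=b\}$ by the indicator of $F_{IJ}(a,b)$. Given $\theta$, the tasks in $I$, the tasks in $J$, and the remaining tasks are independent. By \eqref{eqn:sets},
\begin{equation}
\label{eqn:w}
w(a,b)=(n(a)\,n(b))^{-\gamma}\sum_{I,J}\E\big[m_I\,m_J\,\bbP(F_{IJ}(a,b)\mid\theta)\big].
\end{equation}
Under \SC{} every term is nonnegative, so $w\ge0$. For fixed $I,J$, the events $F_{IJ}(a,b)$ partition the sample space as $a,b$ vary. Hence $\Pi^*>0$ if some $m_Im_J$ is positive with positive probability.

By Proposition \ref{prop:contract},
\[
c_\alpha(a)c_\beta(b)\le\min\{|c_\alpha(a)|,|c_\beta(b)|\}\le1-\tfrac14\max\{\err_\alpha(a),\err_\beta(b)\}.
\]
Substituting into \eqref{eqn:decomp} proves \eqref{eqn:main}. The claim about uninformative strategies follows from \eqref{eqn:decomp} and Proposition \ref{prop:rigid}.

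Now assume \IID. There are $(T)_{2C}/(C!)^2$ pairs $(I,J)$, and each has $m_Im_J=(C!\det U)^2$. Let $(a',b')$ be the count vectors of $T-2C$ independent draws from $U$. Then \eqref{eqn:w} becomes
\begin{equation}
\label{eqn:wiid}
w(a,b)=\frac{(T)_{2C}\,(\det U)^2}{(n(a)\,n(b))^{\gamma}}\ \bbP(a'+\mathbf 2=a,\ b'+\mathbf 2=b).
\end{equation}
If $\det U\ne0$, both marginals have full support, so $\sum_bw(a,b)>0$ for every complete $a$. Thus $\Pi(\alpha,\beta)=\Pi^*$ forces $\err_\alpha(a)=0$ for every complete $a$, and likewise for $\beta$. Conversely, these conditions make every multiplier in \eqref{eqn:decomp} equal to $1$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

The reward $\rho$ is a homogeneous polynomial of degree $T$ in the entries of $U$. Alice's strategy does not affect Bob's marginal, so the hypothesis says that $\rho(AU)\le\rho(U)$ for all column-stochastic $A$. By homogeneity, this holds for all nonnegative matrices $U$. In particular, $\rho$ is symmetric in the rows. It vanishes when only the first row is nonzero, and merging all rows into the first shows that $\rho\ge0$.

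Write $U=(r,\delta)$, where $r=(r_1,\dots,r_{C-1})$ lists the first $C-1$ rows and $\delta$ is the last. Let $g(r):=\rho(r,0)$, and let $h(r)$ be the gradient of $\rho$ with respect to $\delta$ at $(r,0)$. Take $r$ with positive entries and fix $i<C$.

Merging the last row into row $i$ cannot increase $\rho$. Differentiating this inequality at $\delta=0$ in nonnegative directions shows that $h(r)-\nabla_{r_i}g(r)$ has nonnegative entries. If $\delta$ is a multiple of $r_i$, a random split undoes the merge, so the inequality is an equality. Hence $h(r)-\nabla_{r_i}g(r)$ is orthogonal to the positive vector $r_i$, and must be zero.

All the gradients $\nabla_{r_i}g$ are therefore equal, so $g$ depends only on $\sum_ir_i$. It follows that $g=0$, and then $h=0$. Every monomial of $\rho$ thus has degree at least two in the last row, and by symmetry in each row. This forces $\rho=0$ if $T<2C$. The monomials with row degrees $a_1,\dots,a_C$ are exactly the contribution of the event $a(x)=a$, which proves the claim about incomplete counts.

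Finally, let $L$ and $M$ be positive matrices of sizes $C\times(C-1)$ and $(C-1)\times C$. After rescaling the columns of $L$ and the rows of $M$, the product $LM$ has the form $AU$, where the last row of $U$ is zero. So $0\le\rho(LM)\le0$. The polynomial identity $\rho(LM)=0$ extends to all real $L$ and $M$, and hence to all singular matrices. \qed

\subsection{Proof of Proposition \ref{prop:size}}

Fix $k=(1,\dots,2C)$, and put $g(x):=\E[u_k(\xh)\mid x]$ and $h(y):=\E[u_k(\yh)\mid y]$. The joint distribution of the reports is invariant under permutations of the tasks. With $Z:=|\sK|/(C!)^2$, it follows that
\[
\Pi(\alpha,\beta)=Z\,\E[g(x)h(y)],\qquad Z\,\E\,g(x)^2\le\E\|u(\xh)\|^2\le1,\qquad Z\,\E\,h(y)^2\le1,
\]
where the bounds use Jensen's inequality and $\gamma=\frac12$.

The singular value decomposition provides orthonormal bases $(\phi_i)$ of $L^2(p)$ and $(\psi_j)$ of $L^2(q)$ with $\E[\phi_i(x_t)\psi_j(y_t)]=s_i\ind{i=j}$. Expand $g$ and $h$ in the product bases, with coefficients $\widetilde g$ and $\widetilde h$. Then
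\[
\E[g(x)h(y)]=\sum_{i_1,\dots,i_T}\widetilde g(i_1,\dots,i_T)\,\widetilde h(i_1,\dots,i_T)\prod_ts_{i_t}.
\]
Equation \eqref{eqn:equiv} holds for any signal alphabet. It shows that $g$ is alternating in its first $C$ coordinates and in its next $C$ coordinates. Thus $\widetilde g$ vanishes unless the indices in each of these groups are distinct, in which case $\prod_ts_{i_t}\le(s_1\cdots s_C)^2$. The Cauchy--Schwarz inequality gives the upper bound.

Now let both alphabets be $[C]$. We have $\sqrt{n(a)}\le\prod_ia_i$, and the reciprocal of a product of positive coordinates is convex. By \eqref{eqn:wiid} and Jensen's inequality,
\[
\Pi^*\ge\frac{(T)_{2C}\,(\det U)^2}{\prod_i\big(2+(T-2C)p_i\big)\big(2+(T-2C)q_i\big)}.
\]
The right side tends to $(\det U)^2/\prod_ip_iq_i=(s_1\cdots s_C)^2$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Condition on the table $R_{ij}:=|\{t:x_t=i,\ \xh_t=j\}|$. The permutations that fix $x$ act transitively on the reports with this table. By \eqref{eqn:exch}, the reports within each set $\{t:x_t=i\}$ are then arranged uniformly at random, independently over $i$.

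Let $V$ be the empirical distribution of the pairs $(\xh_t,y_t)$, and let $\bar V$ be its conditional mean. Then $\bar V$ is obtained from the empirical distribution of $(x_t,y_t)$ by passing the first coordinate through the channel $R_{ij}/a_i(x)$. The data processing inequality gives $I(\bar V)\le\Ih(x,y)$.

Given $R$, both marginals of $V$ are fixed, and so they equal those of $\bar V$. Consequently,
\[
\E\,I(V)=I(\bar V)+\E\,\mathrm{KL}(V\,\|\,\bar V)\le\Ih(x,y)+\sum_{j,l:\,\bar V_{jl}>0}\frac{\mathrm{Var}(V_{jl})}{\bar V_{jl}},
\]
where the inequality bounds the Kullback--Leibler divergence by the chi-squared divergence. Each count $TV_{jl}$ is a sum of independent hypergeometric variables, so its variance is at most its mean. Each term in the sum is therefore at most $1/T$. Averaging over $R$ proves the first inequality. For the second, apply the first conditionally on $\yh$, and then apply it with the agents exchanged.

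Under \IID, concavity shows that the expected empirical joint entropy is at most the true joint entropy. The expected empirical entropy of $x$ falls short of the true entropy by $\E\,\mathrm{KL}(a(x)/T\,\|\,p)\le C/T$, and the same holds for $y$. A constant report earns $0$, which gives the bound on $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Averaging the payment rule over simultaneous permutations of the tasks changes no expected payment under \IID. We may thus assume that the rule is symmetric. Let $f(r)$ denote the honest expected payment at the prior $r$.

Fix a prior $r$ whose last row is zero. Let $H_{jl}(r)$ be the expected payment when $T-1$ pairs of reports are iid from $r$ and the remaining pair is $(j,l)$. We examine two deviations.

First, fix $j<C$ and $l\in[C]$, and take the prior $(1-\frac1T)r+\frac1T\be_C\be_l^\top$. If Alice sees the label $C$ exactly once, she replaces it by $j$. Otherwise she is honest. The event has probability $(1-1/T)^{T-1}\ge1/e$, and given it, the other tasks are iid from $r$. Her gain is at most $\epsilon$, so
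\[
B_{jl}(r):=H_{Cl}(r)-H_{jl}(r)+e\epsilon\ \ge\ 0 .
\]
Second, take the prior $r$, and let Alice report $C$ on one uniformly chosen task. Her gain is $\sum_{j<C,\,l}r_{jl}(H_{Cl}(r)-H_{jl}(r))\le\epsilon$. Therefore
\begin{equation}
\label{eqn:B}
\sum_{j<C,\,l}r_{jl}\,B_{jl}(r)\le(1+e)\epsilon\le4\epsilon .
\end{equation}

Now let $\Delta:=U-pq^\top$ and $r^s:=pq^\top+s\Delta$ for $s\in[0,1]$. Each $r^s$ is a prior whose last row is zero. The columns of $\Delta$ sum to zero, and $H_{Cl}+e\epsilon$ does not depend on $j$. Hence
\[
\frac{d}{ds}f(r^s)=T\sum_{j<C,\,l}\Delta_{jl}\,H_{jl}(r^s)=-T\sum_{j<C,\,l}\Delta_{jl}\,B_{jl}(r^s).
\]
Entrywise, $-\Delta\le(1-\kappa)pq^\top$ and $r^s\ge(1-s(1-\kappa))pq^\top$. Since $B\ge0$, inequality \eqref{eqn:B} gives
\[
\frac{d}{ds}f(r^s)\le\frac{4T\epsilon\,(1-\kappa)}{1-s(1-\kappa)} .
\]
Integrating over $s$ yields $f(U)\le f(pq^\top)+4T\epsilon\log(1/\kappa)$.

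An agent whose signal is always $1$ can report iid labels from $p$, so $f(pq^\top)\le f(\be_1q^\top)+\epsilon$. The consistent strategy $A$ shows that $f(AU)\le f(U)+\epsilon$. Since $\rho(AU)=f(AU)-f(\be_1q^\top)$, these three inequalities prove the theorem. \qed

\end{document}
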